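# The Complexity and Expressive Power of Causal Literals in Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we determine the cost of allowing literals of the form "A caused B" in the bodies of non-disjunctive logic programs, under the causal graph semantics of Cabalar, Fandinno and Fink as extended by Fandinno. We classify all finite sets of causal queries that inspect finitely many labels. Deciding whether a ground program has a causal stable model that meets given conditions on its justifications is NP-complete, $\Sigma_2^P$-complete or PSPACE-complete, and two simple tests on the queries tell which. If the inspected labels may be renamed, every such query that can accept one cause of an atom and reject another yields PSPACE-completeness. We also show that reasoning with contributory causes, whose complexity was left open in 2016, is PSPACE-complete even with one agent and no negation. Finally, we consider function-free programs with variables, which may also occur in labels. Positive programs that ask about the contributions of two fixed agents define exactly the PSPACE properties of finite databases, with no order assumed. One agent is not enough.

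## 1 Introduction

A stable model tells us which atoms hold, and a justification tells us how they were derived. In Logic Programming (LP), justifications are normally an output, computed for a user once reasoning is over. Legal and diagnostic knowledge also needs them as an input. A law that fines whoever contributed to an accident is a rule whose premise concerns the derivations of another atom.

Cabalar, Fandinno and Fink (2014a) introduced causal graph justifications with such rules as their final objective. They argued that spelling out every way of causing an accident is not elaboration tolerant, and called for a literal "A caused B" with a semantics of its own. Fandinno (2016a; 2016b) supplied these *causal literals*, covering sufficient, necessary and contributory causes. He reported NP-completeness for programs with only necessary causes, and left open the complexity of other non-monotonic literals, contributory ones among them.

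Behind this problem lies a question about the whole project. Are causal literals a convenient notation for something that Answer Set Programming (ASP) can already express? If the answer depends on the notion of cause, where is the boundary? The following example shows where additional power may come from.

**Example 1.** Oil or rain makes a road slippery. Oil is enough for an accident, and so is speeding on a slippery road. Ann is fined if her speeding contributed to the accident, and the fine is reduced if the rain was necessary for it. There was oil, it rained, and Ann was speeding. □

This scenario corresponds to the program

$$
\begin{array}{lll}
o: oil & slippery\leftarrow oil & accident\leftarrow oil\\
r: rain & slippery\leftarrow rain & accident\leftarrow slippery,\ speed\\
a: speed\quad & fine\leftarrow a\ \texttt{contributed to}\ accident\quad & reduced\leftarrow r\ \texttt{necessary for}\ fine
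\end{array}
$$

Writing $+$ for alternative causes and $*$ for joint causation, $slippery$ has value $o+r$. Then $accident$ has value $o+(o+r)*a=o+r*a$, because $o*a$ is redundant beside $o$. The contributory literal keeps the causes that mention $a$, so $fine$ has value $r*a$ and $reduced$ holds.

In effect, $fine$ has received the causes that $slippery$ *would have had without the oil*, each joined with $a$. A positive program has performed a hypothetical deletion, and later rules can do the same to the result.

Our contributions are the following.

- We prove a trichotomy for finite sets of causal queries that inspect finitely many labels. Reasoning about the justifications of ground programs is complete for NP, $\Sigma_2^P$ or PSPACE. A second trichotomy covers queries whose labels may be renamed (cf. Section 3).
- We settle the complexity of contributory causes. It is PSPACE-complete, even for positive, completely labelled programs with one agent. For positive programs with arbitrary agents and nesting depth $k\ge1$, it is $\Sigma_k^P$-complete (cf. Section 4).
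- We show that positive programs with variables in atoms and labels, and with contributory literals for two agents, capture PSPACE on unordered databases (cf. Section 5).

Proofs are collected in the Appendix.

## 2 Causes and causal literals

We begin with the definitions of Cabalar et al. (2014a). Let $Lb$ be a finite set of labels. A *causal graph* (*c-graph*) is a reflexively and transitively closed directed graph $G$ with vertex set $V(G)\subseteq Lb$. A label also denotes the c-graph with that single vertex. The *product* $G*H$ is the transitive closure of $G\cup H$. The *application* $G\cdot H$ is defined likewise, after adding all edges from $V(G)$ to $V(H)$.

A *causal value* is a set of c-graphs closed under supergraphs. Every set of c-graphs generates a value, and we identify a c-graph with the value it generates. For values, $+$ is union, $*$ is intersection, and $U\cdot U'$ is generated by the graphs $G\cdot G'$ with $G\in U$ and $G'\in U'$. The empty value is $0$ and the full value is $1$. The *causes* of $U$ are its $\subseteq$-minimal members. An *interpretation* $I$ assigns a value to each atom, and $p$ is *true* when $I(p)\neq0$.

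The next two definitions are due to Fandinno (2016b). We leave out double negation and terms in rule bodies.

**Definition 1 (Causal literal).** A *causal query* is a function $\psi(G,U)\in\{0,1\}$ of a c-graph and a value such that $U\subseteq U'$ implies $\psi(G,U)\ge\psi(G,U')$. A *causal literal* is an expression $(\psi::p)$, where $p$ is an atom. Its value $I(\psi::p)$ is generated by the causes $G$ of $I(p)$ that are *accepted*, meaning that $\psi(G,I(p))=1$. □

An atom in a body stands for the *regular* literal, whose query is constantly 1. We set $I(\mathit{not}\ L)=1$ if $I(L)=0$, and $I(\mathit{not}\ L)=0$ otherwise. A *program* is a finite set of rules

$$t:\ p\leftarrow B_1,\dots,B_m$$

where $t\in Lb\cup\{1\}$ and each $B_i$ is a causal literal or its negation. A rule written without a label has $t=1$. An interpretation is a *model* if $(I(B_1)*\dots*I(B_m))\cdot t\subseteq I(p)$ for every rule.

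A program is *positive* if it has no negation, and *acyclic* if no atom depends on itself through non-negated literals. It is *completely labelled* if every rule has its own label, different from 1.

We call a query *local* if it ignores its second argument. It is *monotonic* if, in addition, the graphs it accepts are closed under subgraphs. A positive program with monotonic queries has a least model, obtained by iterating the direct consequences operator from 0 (Fandinno 2016b, Corollary 1).

**Definition 2 (Causal stable model).** The *reduct* $P^I$ is obtained by:

1. deleting the rules with a negative literal of value 0, and all remaining negative literals;
2. replacing the query of each non-monotonic literal $(\psi::p)$ by the monotonic query that accepts exactly the subgraphs of accepted causes of $I(p)$.

$I$ is a *(causal) stable model* of $P$ if it is the least model of $P^I$. □

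For a label $a$, called the *agent*, the literal $a\ \texttt{contributed to}\ p$ uses the query "$a\in V(G)$". This query is local but not monotonic. Locality alone already makes positive programs unambiguous.

**Proposition 1.** A positive program with local queries has exactly one stable model $I$. If its queries can be evaluated in polynomial time, then $G\in I(p)$ can be decided in polynomial space. □

## 3 A classification of causal queries

A notion of cause typically refers to a few labels and disregards the rest of the derivation. For a finite set $K$ of labels, let $G|_K$ be the subgraph of $G$ induced by $K$, and let $U|_K=\{G|_K : G\in U\}$. The latter is a value over $K$.

A *query with scope $K$* is a causal query over the label set $K$. It is applied over any $Lb\supseteq K$ by putting $\psi(G,U)=\psi(G|_K,U|_K)$. Such a query is a finite table, so the following properties are decidable.

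**Definition 3.** Let $\psi$ have scope $K$, let $\tau$ range over values over $K$, and let $G,H$ range over members of $\tau$. Then $\psi$ is

- *hereditary* if $G\subseteq H$ and $\psi(H,\tau)=1$ imply $\psi(G,\tau)=1$;
- *order-blind* if $\psi(G,\tau)$ depends only on $V(G)$ and $V(\tau)=\{V(H):H\in\tau\}$;
- *selective* if $\psi(G,\tau)\ne\psi(H,\tau)$ for some $\tau$, $G$ and $H$. □

Fix a finite set $\Psi$ of queries with scope $K$. The problem $\mathrm{SM}(\Psi)$ takes a program whose non-regular queries belong to $\Psi$, and a list of *conditions* of the form $G\in I(p)$ or $G\notin I(p)$. It asks whether some stable model $I$ meets all the conditions. Here $Lb$ consists of $K$ and the labels in the input.

With no conditions, this is the consistency problem. It also covers brave reasoning, since $p$ is true exactly when $I(p)$ contains the complete graph on $Lb$.

**Theorem 1.** Let $\Psi$ be a finite set of queries with finite scope $K$. Then $\mathrm{SM}(\Psi)$ is

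1. NP-complete, if all queries in $\Psi$ are hereditary and order-blind;
2. $\Sigma_2^P$-complete, if all are hereditary and some query is not order-blind;
3. PSPACE-complete, if some query is not hereditary.

If all queries in $\Psi$ are local, the same classification holds for consistency. For such $\Psi$, truth of an atom in a positive program is P-complete, NP-complete and PSPACE-complete, respectively. □

The three cases have simple explanations. Read from the head of a rule downwards, a hereditary query can only force a justification to lose part of $G|_K$. This can happen a bounded number of times, which gives short certificates. Sensitivity to order adds one level, because excluding an edge $(a,b)$ requires choosing where to break every path from $a$ to $b$. A non-hereditary query lets a rejected cause make an acceptable one redundant, as $o$ does to $o*a$ in Example 1. It can thereby delete labels outside its scope, any number of times.

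Laws usually speak of arbitrary agents. Let $\mathrm{SM}^*(\Psi)$ be the problem in which each literal may use any copy of a query in $\Psi$ obtained by injectively renaming its scope.

**Theorem 2.** Let $\Psi$ be as in Theorem 1. If some query in $\Psi$ is selective, then $\mathrm{SM}^*(\Psi)$ is PSPACE-complete. Otherwise it is NP-complete when all queries are order-blind, and $\Sigma_2^P$-complete when some query is not. For the copies of any non-constant local query with finite scope, truth in positive programs is already PSPACE-complete. □

**Example 2.** For a fixed c-graph $F$, let $F\ \texttt{necessary for}\ p$ use the query "every graph in $U$ contains $F$". Let $p\ \texttt{without}\ F$ use the query "$G$ does not contain $F$". The two theorems give the following completeness results.

| Literal | Hereditary | Order-blind | Selective | Fixed labels | Any labels |
|---|---|---|---|---|---|
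| $a$ `necessary for` $p$ | yes | yes | no | NP | NP |
| $a\cdot b$ `necessary for` $p$ | yes | no | no | $\Sigma_2^P$ | $\Sigma_2^P$ |
| $p$ `without` $a$ | yes | yes | yes | NP | PSPACE |
| $p$ `without` $a\cdot b$ | yes | no | yes | $\Sigma_2^P$ | PSPACE |
| $a$ `contributed to` $p$ | no | yes | yes | PSPACE | PSPACE |

The first query is non-monotonic and the third is monotonic, so monotonicity does not mark the boundary. □

## 4 Contributory causes

The hardness proof of Theorem 1 uses unlabelled rules. One might suspect that the difficulty disappears when every step of a derivation is recorded. For contributory causes it does not.

**Theorem 3.** Truth of an atom in a positive program with contributory literals is PSPACE-complete. Hardness holds with a single agent in each of the following classes:

1. acyclic programs in which only facts are labelled;
2. completely labelled programs.

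With default negation, consistency and brave reasoning are PSPACE-complete. The upper bounds also hold for Fandinno's literals $\mathcal A\ \texttt{contributed to}\ p$, whose query is "$V(G)$ meets $\mathcal A$" for a set $\mathcal A$ given in the input. □

In applications, causal statements may be nested only a few times. A positive program has *depth* at most $k$ if its atoms can be ranked from $0$ to $k$ as follows. The head of each rule ranks at least as high as its regular body atoms, and strictly higher than the atoms inside its other literals.

**Theorem 4.** For each fixed $k\geq1$, truth of an atom in a positive program with contributory literals and depth at most $k$ is $\Sigma_k^P$-complete. Hardness holds with $k$ agents. □

## 5 Programs with variables

Let us now ask what a fixed set of laws can express as the facts vary. A *database* is a finite, non-empty relational structure, given as unlabelled facts. Programs contain no constants or function symbols in their atoms, and their variables range over the domain of the database. A label may take variables as arguments, as in $l(X):p(X)$ (see Cabalar et al. 2014a, Appendix C). Fixed agents and the labels in a scope have no arguments.

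A program *defines* the property that the atom $goal$ is true in some stable model of its grounding. All properties are understood to be invariant under isomorphism, and no order on the domain is provided.

**Theorem 5.** Positive programs with contributory literals define exactly the PSPACE properties of databases. Two fixed agents suffice. With one fixed agent, positive programs cannot define "the domain has exactly one element". □

Thus the contributory literal needs no help from negation, disjunction, built-in order or higher-order variables. Under brave reasoning, disjunctive ASP defines exactly the $\Sigma_2^P$ properties (Eiter et al. 1997). This gives an exact answer to the question of whether the literal can be eliminated.

**Corollary 1.** Every property defined by a positive program with contributory literals is definable in disjunctive ASP if and only if $\mathrm{PSPACE}=\Sigma_2^P$. □

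When default negation is available, the trichotomy for local queries also describes expressive power.

**Theorem 6.** Let $\Psi$ be a finite set of local queries with finite scope. Programs with default negation and queries from $\Psi$ define exactly the properties in NP, $\Sigma_2^P$ or PSPACE, according to the three cases of Theorem 1. □

## 6 Related Work

Cabalar et al. (2014b) studied causal questions posed from outside a program. They showed, among other results, that brave necessary causation is $\Sigma_2^P$-complete. The second row of Example 2 is a counterpart of that result, and the first row corresponds to the NP-completeness reported by Fandinno (2016b). To our knowledge, neither the general classification nor any PSPACE lower bound for causal literals was known.

In databases, actual causes of query answers were introduced by Meliou et al. (2010). For positive Datalog they are the members of minimal supports (see Thapa and Staab 2026), and so coincide with contributory causes when only facts are labelled. Bertossi and Salimi (2017) showed that recognising them is NP-complete, which is essentially the case $k=1$ of Theorem 4. Calautti et al. (2023) studied the complexity of why-provenance. In these works the rules do not consult their own justifications. Likewise, the causal questions studied for structural equations by Aleksandrowicz et al. (2017) are posed from outside the model.

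Technically, the closest work is the hypothetical Datalog of Bonner (1989; 1990). It has PSPACE-complete data complexity and, with negation, expresses complexity classes without assuming an order. We borrow two ideas from it: simulating alternation by hypothetical changes to a set of facts, and hypothesising an order on the domain. In that language, hypothetical change and negation are primitives. Here both arise from the removal of redundant causes.

Other extensions of LP beyond NP use nested programs (Bogaerts et al. 2016) or quantifiers over answer sets (Amendola et al. 2019). Charalambidis et al. (2026) capture PSPACE without an order, using second-order predicates and stratified negation. Finally, Lemma 2(a) below adapts the theorem of Fages (1994) on supported models.

## 7 Conclusions

We have classified the causal queries of finite scope by the complexity of reasoning with them. With fixed labels, hereditary queries stay within the complexity of normal or disjunctive ASP, and all others reach PSPACE. With arbitrary labels, only queries that treat all causes of an atom alike stay within that complexity, unless $\mathrm{PSPACE}=\Sigma_2^P$. Contributory causation by itself turns positive programs into a language for polynomial space.

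Some questions remain. The classification does not cover queries that inspect unboundedly many labels, such as those that count the agents in a cause. It also leaves out disjunctive heads (Cabalar and Fandinno 2016). On the practical side, Theorem 4 suggests implementing programs of bounded depth with solvers for quantified ASP.

## Appendix. Proofs

We write $\subset$ for proper inclusion, and $G-X$ for the result of deleting the vertices in $X$. We use the standard completeness results for quantified Boolean formulas, Horn programs and normal programs (see Dantsin et al. 2001).

### A.1 Causes and causal literals

Put $G^1=G$. For a label $t\in V(G)$, let $G^t$ be the subgraph induced by the vertices with an edge to $t$. For other labels, $G^t$ is undefined. Since $H\cdot t\subseteq G$ holds exactly when $G^t$ is defined and contains $H$,

$$G\in U\cdot t\quad\text{iff}\quad G^t\text{ is defined and }G^t\in U. \tag{1}$$

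For monotonic $\psi$, we have $G\in I(\psi::p)$ iff $I(p)$ contains an accepted $H\subseteq G$. The least model of a positive program with monotonic queries is therefore described by the following Horn clauses on pairs:

$$
\begin{aligned}
(p,G)&\leftarrow(L_1,G^t),\dots,(L_m,G^t)&&\text{for each rule } t:p\leftarrow L_1,\dots,L_m,\\
(L,G)&\leftarrow(p,H)&&\text{for }L=(\psi::p)\text{ and accepted }H\subseteq G.
\end{aligned}\tag{2}
$$

Indeed, by induction, every stage of the bottom-up evaluation of (2) is closed under enlarging the graph, so its least model defines an interpretation.

The same model can be described by proof trees. The graph of a proof whose last rule has label $t$ is $(G_1*\dots*G_m)\cdot t$, where the $G_i$ are the graphs of its immediate subproofs. Call a proof *legal* if each subproof used for a literal has a graph accepted by that literal. By induction on the direct consequences iteration, the value of $p$ in the least model is generated by the graphs of its legal proofs.

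Now let $P$ be any program and $I$ any interpretation, and put $I_G=\{p:G\in I(p)\}$. We define a propositional Horn program $P[I,G]$. It has a symbol for each atom and a separate symbol for each non-negated body literal, regular ones included. Its clauses are the following.

- **(H1)** Take each rule with head $p$, label $t$ and non-negated literals $L_1,\dots,L_m$, such that its negative literals have value 1 and $G^t$ is defined. If $G^t=G$, include $p\leftarrow L_1,\dots,L_m$. If $G^t\subset G$ and $G^t\in I(L_i)$ for all $i$, include the fact $p$.
- **(H2)** Include the fact $L$ if some $H\subset G$ lies in $I(L)$.
- **(H3)** For $L=(\psi::p)$, include $L\leftarrow p$ if $\psi(G,I(p))=1$ and no $H\subset G$ lies in $I(p)$.

We say that $I$ *passes at* $G$ if the atoms in the least model of $P[I,G]$ are exactly those of $I_G$. Adding or removing clauses $L\leftarrow p$ with $p\notin I_G$ does not affect passing, because such clauses never fire in a program that passes.

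**Lemma 1.** $I$ is a stable model of $P$ iff it passes at every $G$.

*Proof.* Let $J$ be the least model of $P^I$, and write $L^I=(\psi^I::p)$ for the reduct of $L=(\psi::p)$. Distinct causes are incomparable, so $I(L^I)=I(L)$.

Suppose that $J_H=I_H$ for all $H\subset G$. Then $H\in J(L^I)$ iff $H\in I(L)$ for all such $H$. The bodies in (2) mention only subgraphs of the graph in the head. Hence $J_G$ is the set of atoms derived from (H1), (H2) and the clauses $L\leftarrow p$ with $\psi^I(G)=1$.

We compare these last clauses with (H3) when $p\in I_G$. If $\psi$ is non-monotonic, both are present exactly when $G$ is an accepted cause of $I(p)$. If $\psi$ is monotonic, they differ only when $G$ is accepted and some $H\subset G$ lies in $I(p)$. In that case $H\in I(L)$, and $L$ is already a fact by (H2).

Thus $J_G=I_G$ iff $I$ passes at $G$. The lemma follows by induction on $G$. □

Call $I$ *supported* if each $I(p)$ is the sum of $(I(B_1)*\dots*I(B_m))\cdot t$ over the rules for $p$.

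**Lemma 2.**

(a) Stable models are supported. For acyclic programs the converse holds.

(b) Let $P'$ be obtained from $P$ by step 1 of Definition 2 and by replacing the query of each literal $(\psi::p)$ with a local query that agrees with $\psi(\cdot,I(p))$ on the causes of $I(p)$. Then $I$ is stable for $P$ iff it is stable for $P'$.

(c) Let $I$ be stable. Let $A$ be a set of atoms that occur only as regular, non-negated literals in the bodies of the rules for $A$. Then $I$ restricted to $A$ is the least solution of those rules, with all other literals fixed at their values in $I$.

*Proof.* (a) Let $M_G$ consist of the atoms and literals whose value contains $G$. By Definition 1, a literal is in $M_G$ iff it heads a clause of $P[I,G]$ with body in $M_G$. By (1), the same holds for all atoms and all $G$ iff $I$ is supported. Moreover, $I$ passes at $G$ iff $M_G$ is the least model of $P[I,G]$. The least model of a Horn program is supported, and an acyclic Horn program has no other supported model.

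(b) The literals keep their values under $I$. So $P[I,G]$ and $P'[I,G]$ differ only in clauses $L\leftarrow p$ with $p\notin I_G$.

(c) Lower $I$ on $A$ to the least solution. The result satisfies the rules of $P^I$ for $A$. It satisfies the other rules too, since their bodies can only decrease. As $I$ is the least model of $P^I$, nothing has changed. □

*Proof of Proposition 1.* For positive $P$ with local queries, $P[I,G]$ refers to $I$ only at proper subgraphs of $G$. Define $M_G$ recursively as the least model of this Horn program, reading $H\in I(p)$ as $p\in M_H$ and $H\in I(L)$ as $L\in M_H$. By Lemma 1, the only possible stable model is $I(p)=\{G:p\in M_G\}$.

These sets are values. To see this, let $H\subset G$. Every literal in $M_H$ is in $M_G$ by (H2). If $p\in M_H$, some rule for $p$ has all its literals in $M_{H^t}$. They are then in $M_{G^t}$, so $p\in M_G$. By (H2), (H3) and induction, $L\in M_G$ iff $G\in I(L)$. Hence $I$ passes everywhere.

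To compute $M_G$, enumerate the proper subgraphs of $G$ and call the procedure recursively, keeping only the polynomially many bits that (H1)–(H3) require. A proper subgraph has fewer edges, counting loops. The recursion depth is therefore at most $|Lb|^2$. □

### A.2 A classification of causal queries

**Lemma 3.** Fix $K$. For positive programs with monotonic queries of scope $K$, deciding $G\in I(p)$ in the least model is in NP. It is in P if the queries depend only on $V(G)\cap K$.

*Proof.* Restricting (2) to a polynomial family of graphs gives a sound Horn program of polynomial size. We construct a family for which it is also complete.

Start from $G$ and close under two operations on a member $F$:

- add every $F^l$ that is defined;
- for each $L=(\psi::q)$ with $F\in I(L)$ and $\psi(F)=0$, add one accepted $H\subset F$ such that $(q,H)$ is derived at the earliest possible stage.

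When $\psi(F)=1$, the graph $F$ is its own witness, since $(q,F)$ is derived no later than any $(q,H)$ with $H\subseteq F$. By induction on stages, the restricted program derives all true pairs over this family.

The second operation strictly shrinks the restriction to $K$, because $\psi(H)\ne\psi(F)$. The first never enlarges it, and $(F^l)^m=F^m$ whenever the left side is defined. So every member is reached in at most $2|K|^2+1$ steps, each with polynomially many choices. The family is thus a polynomial certificate.

If the queries depend only on vertices, a witness $H$ can be enlarged to $F-(K\setminus V(H))$. The graphs $G-X$ and $G^l-X$ with $X\subseteq K$ then form a sufficient family, and no guess is needed. □

**Lemma 4.** The upper bounds in Theorems 1 and 2 hold.

*Proof.* For positive programs with local queries, use Proposition 1 and Lemma 3.

In general, we may assume that every causal literal $L$ of the program is also the whole body of a rule with a fresh head. For each $L=(\psi::p)$, guess whether $I(L)=0$, and guess the restriction $\tau_L$ of $I(p)$ to the scope of $\psi$. Evaluate the negative literals according to the guess. Replace $\psi$ by a local query $\psi_L$ that agrees with $\psi(\cdot,\tau_L)$ on $\tau_L$.

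The resulting program has a unique stable model $I'$. By Lemma 2(b), the stable models of the original program are exactly those $I'$ that confirm their guess. It remains to check the guess and the conditions.

*Arbitrary queries.* Take $\psi_L=\psi(\cdot,\tau_L)$. All checks take polynomial space by Proposition 1, with or without renaming.

*Hereditary queries.* Let $\psi_L$ accept the subgraphs of those $H\in\tau_L$ with $\psi(H,\tau_L)=1$. This query is monotonic, and heredity gives the required agreement. By Lemma 3, the statements $G\in I'(p)$ and $H\in I'(p)|_K$ are in NP. Checking needs polynomially many such tests, so the problem is in $\Sigma_2^P$.

*Hereditary, order-blind queries.* Put $\tau^\circ=\{H:V(H)\in V(\tau)\}$. This is a value containing $\tau$, and $\psi(\cdot,\tau^\circ)$ agrees with $\psi(\cdot,\tau)$ on $\tau$. It therefore suffices to guess $\tau_L^\circ$ and build $\psi_L$ from it as above. Then $\psi_L$ depends only on vertices. Also, $X\in V(I'(p)|_K)$ iff $I'(p)$ contains the complete graph on $(Lb\setminus K)\cup X$. All checks are in P by Lemma 3.

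*Non-selective queries with renaming.* Each $\psi_L$ can be taken constant, so Lemma 3 applies with empty scope. The checks of the previous two cases give $\Sigma_2^P$, and NP for order-blind queries. □

For the lower bounds, we allow an explicitly given c-graph or value in a body as an abbreviation. An edge $l\cdot m$ is the value of $q'$ under the rules $l:q$ and $m:q'\leftarrow q$, with $q,q'$ fresh. A c-graph is the product of its edges, and a value is a sum of c-graphs. Unlabelled rules provide both operations.

**Lemma 5.** $\mathrm{SM}(\{\psi\})$ is PSPACE-hard if $\psi$ is not hereditary, and $\mathrm{SM}^*(\{\psi\})$ is PSPACE-hard if $\psi$ is selective. For local $\psi$, both bounds hold for truth in positive acyclic programs.

*Proof.* If $\psi$ is not hereditary, there are $G_1\subset G_2$ in some $\tau$ with $\psi(G_1,\tau)=0$ and $\psi(G_2,\tau)=1$. Call this case A. If $\psi$ is hereditary and selective, then for some $\tau$ it accepts a member $G_1$ and rejects the complete graph $G_2$ on $K$. Call this case B.

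Let $\Phi=Q_1x_1\dots Q_nx_n\,\theta$, where $\theta$ has clauses $C_1,\dots,C_m$. Let $\Lambda$ be the set of its $2n$ propositional literals. For $\ell\in\Lambda$ we choose the following data.

- In case A, let $B=G_2$, let $W_\ell$ be a fresh label, and put $\psi_\ell=\psi$ and $\tau_\ell=\tau$.
- In case B, take pairwise disjoint copies $K_\ell$ of $K$. Let $\psi_\ell$, $\tau_\ell$ and $W_\ell$ be the copies of $\psi$, $\tau$ and $G_2$. Let $B$ be the product of all copies of $G_1$.

For $S\subseteq\Lambda$, put $\langle S\rangle=B*\prod_{\ell\in S}W_\ell$. In both cases $\langle S\rangle*\langle S'\rangle=\langle S\cup S'\rangle$, and $\langle S\rangle\subseteq\langle S'\rangle$ iff $S\subseteq S'$.

With a fresh label $z$ and $L_\ell=(\psi_\ell::u_\ell)$, take the program

$$
\begin{array}{ll}
c_j\leftarrow W_\ell & \ell\in C_j\\
p_n\leftarrow B,c_1,\dots,c_m\\
u_\ell\leftarrow p_i & \ell\in\{x_i,\neg x_i\}\\
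u_\ell\leftarrow z,\tau_\ell\\
u_\ell\leftarrow G_1,W_\ell & \text{in case A only}\\
p_{i-1}\leftarrow B,L_{x_i},L_{\neg x_i}\qquad & Q_i=\forall\\
p_{i-1}\leftarrow B,L_\ell & Q_i=\exists,\ \ell\in\{x_i,\neg x_i\}.
\end{array}
$$

By Lemma 2(a), its unique stable model $I$ is obtained by bottom-up evaluation. Every graph in $I(p_i)$ contains $B$. Hence the rule with $z$ makes $I(u_\ell)$ restrict to exactly $\tau_\ell$ on the scope of $\psi_\ell$. A graph containing $z$ cannot make a graph without $z$ redundant, so we follow only the causes without $z$.

Let $\mathcal F_i=\{S:\langle S\rangle\in I(p_i)\}$. The causes of $p_n$ have the form $\langle S\rangle$, and $\mathcal F_n$ consists of the sets that meet every clause. Suppose that the $z$-free causes of $p_i$ have this form, and let $\ell\in\{x_i,\neg x_i\}$.

In case A, those with $\ell\in S$ are made redundant in $u_\ell$ by $G_1*W_\ell$, which is rejected. The others remain causes and are accepted. In case B, all remain causes, and $\langle S\rangle$ is accepted iff $\ell\notin S$. So the form is preserved for $p_{i-1}$, and in both cases

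$$\langle S\rangle\in I(L_\ell)\quad\text{iff}\quad S\setminus\{\ell\}\in\mathcal F_i .$$

For an assignment $\alpha$ to $x_1,\dots,x_i$, let $S_\alpha$ be the set of literals that $\alpha$ does not falsify. Deleting a literal of the next variable extends $\alpha$ by making that literal false. By downward induction, $S_\alpha\in\mathcal F_i$ iff $Q_{i+1}x_{i+1}\dots Q_nx_n\theta$ holds under $\alpha$. Thus $\Phi$ is true iff $\langle\Lambda\rangle\in I(p_0)$.

For local $\psi$, omit the rules with $z$. Then $\Phi$ is true iff $p_0$ is true. □

**Lemma 6.** If $\psi$ is hereditary and not order-blind, then $\mathrm{SM}(\{\psi\})$ is $\Sigma_2^P$-hard. If $\psi$ is also local, consistency is $\Sigma_2^P$-hard and truth in positive programs is NP-hard.

*Proof.* We first find a c-graph $G_1$ over $K$, with vertices $a,b$ and no edge $(a,b)$, such that one of the following holds for $G_2=G_1*(a\cdot b)$:

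- (α) for some $\tau\ni G_1$, we have $\psi(G_1,\tau)=1$ and $\psi(G_2,\tau)=0$;
- (β) for some $\tau\ni G_2$ and $G\in\tau$, we have $\psi(G,\tau)=1$ and $\psi(G,\tau+G_1)=0$.

Let $G^\circ$ be $G$ with only its loops, and define $\tau^\circ$ as in Lemma 4. As $\psi$ is not order-blind, $\psi(G,\tau)\neq\psi(G^\circ,\tau^\circ)$ for some $G\in\tau$.

If $\psi(G,\tau^\circ)\ne\psi(G^\circ,\tau^\circ)$, add the edges of $G$ to $G^\circ$ one at a time, closing transitively. The answer changes at some step, and by heredity it changes from 1 to 0. This gives (α). A local query always falls in this case.

Otherwise $\psi(G,\tau)\ne\psi(G,\tau^\circ)$. Add the graphs of $\tau^\circ\setminus\tau$ to $\tau$ one at a time, those with more edges first. Each intermediate set is a value. The answer changes when some $G_1$ is added, and by Definition 1 it changes from 1 to 0. The complete graph on $V(G_1)$ lies in $\tau$, so $G_1$ lacks some edge $(a,b)$. Since $G_2$ is already present at this step, we have (β).

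We now reduce from $\exists X\forall Y\neg\theta$, where $\theta$ has clauses $C_1,\dots,C_m$. Use each $y\in Y$, and $z$, as fresh labels. For $x\in X$, $y\in Y$ and $\ell\in C_j$, take the rules

$$
\begin{array}{llll}
v_x\leftarrow\mathit{not}\ v_{\neg x}\quad & v_{\neg x}\leftarrow\mathit{not}\ v_x & v_y\leftarrow a\cdot y\quad & v_{\neg y}\leftarrow y\cdot b\\
c_j\leftarrow v_\ell & s\leftarrow G_1,c_1,\dots,c_m\quad & u\leftarrow z,\tau & w\leftarrow(\psi::u).
\end{array}
$$

In case (α), add $u\leftarrow s$. In case (β), add $u\leftarrow G$ and $u\leftarrow z,s$. By Lemma 2(a), there is one stable model for each assignment to $X$. Fix one, and let $\theta'$ be the remaining formula over $Y$.

The value $I(s)$ is generated by choosing, in each clause, a true $X$-literal or any $Y$-literal. A choice creates a new path between vertices of $K$ iff it includes both $y$ and $\neg y$ for some $y$. Its graph restricts to $G_2$ in that event, and to $G_1$ otherwise. So every cause of $s$ restricts to $G_1$ or $G_2$, and some cause restricts to $G_1$ iff $\theta'$ is satisfiable.

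Let $Z$ be the complete graph on $Lb\setminus\{z\}$.

In case (α), $I(u)|_K=\tau$, and the $z$-free causes of $u$ are those of $s$. Hence $Z\notin I(w)$ iff $\theta'$ is unsatisfiable.

In case (β), the only $z$-free cause of $u$ is $G$. The value $I(u)|_K$ is $\tau+G_1$ if $\theta'$ is satisfiable, and $\tau$ otherwise. Hence $Z\in I(w)$ iff $\theta'$ is unsatisfiable. In each case a single condition completes the reduction.

For local $\psi$, omit the rule with $z$. Then $w$ is true iff $\theta'$ is satisfiable. Taking $X=\emptyset$ gives NP-hardness for positive programs. Adding $q\leftarrow w,\mathit{not}\ q$, with $q$ fresh, gives the bound for consistency. □

*Proof of Theorems 1 and 2.* Combine Lemmas 4–6. NP-hardness of consistency and P-hardness of truth already hold for unlabelled regular programs. For consistency in case 3 with local queries, add $q\leftarrow\mathit{not}\ p_0,\mathit{not}\ q$ to the program of Lemma 5. For Theorem 2, note that a non-selective query is hereditary and that a non-constant local query is selective. □

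### A.3 Contributory causes

*Proof of Theorem 3.* The upper bounds follow from Proposition 1, after guessing the negative literals as in Lemma 4. Class 1 is case A of Lemma 5, with $G_1$ empty and $G_2=a$. This also gives hardness for brave reasoning and, as above, for consistency.

For class 2, take $\Phi$ as in Lemma 5. Use an atom $v_\ell$ for each $\ell\in\Lambda$, and let $L_\ell$ be $a\ \texttt{contributed to}\ v_\ell$. The program is

$$
\begin{array}{ll}
a:act\qquad f_\ell:v_\ell\qquad r_\ell:v_\ell\leftarrow p_i,act\qquad & \ell\in\{x_i,\neg x_i\}\\
c_j\leftarrow v_\ell & \ell\in C_j\\
p_n\leftarrow c_1,\dots,c_m\\
p_{i-1}\leftarrow L_{x_i},L_{\neg x_i} & Q_i=\forall\\
p_{i-1}\leftarrow L_\ell & Q_i=\exists,\ \ell\in\{x_i,\neg x_i\},
\end{array}
$$

where every rule shown without a label receives a fresh one.

Its stable model satisfies $I(v_\ell)=f_\ell+(I(p_i)*a)\cdot r_\ell$. So a cause of $v_\ell$ contains $a$ iff it does not contain $f_\ell$. By Lemma 2(b), we may replace $L_\ell$ with the monotonic literal $v_\ell\ \texttt{without}\ f_\ell$. Therefore $p_0$ is true iff it has a legal proof, which here means that no subproof used for $L_\ell$ contains the fact $f_\ell$.

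If $\Phi$ is true, follow a winning strategy. Pass through $L_\ell$, proved by $r_\ell$, whenever $\ell$ is made false, and prove each clause from the fact of a true literal. This proof is legal.

Conversely, take a legal proof of $p_0$ with the fewest nodes. Every node used for $L_\ell$ is derived by $r_\ell$. The part of the proof from the root to the first occurrences of $p_n$ is thus a strategy tree, in which passing through $L_\ell$ makes $\ell$ false.

Suppose that, at the end of such a branch, some $c_j$ is derived from $v_\ell$ with $\ell$ false. This subproof of $v_\ell$ lies properly inside a subproof of $v_\ell$ used for $L_\ell$. Replace the outer subproof by the inner one. No subproof gains a rule, so the result is a smaller legal proof, a contradiction. Hence every branch satisfies $\theta$, and $\Phi$ is true. □

In the next constructions, programs are positive and only facts are labelled. Iterating the reduct shows that all causes then have only loops. We identify such graphs with sets of labels and write $S\models p$ for $S\in I(p)$.

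Let $c$ be an atom defined only by the fact $c:c$. We write $(p\ \texttt{unless}_c\ f)$ for the literal $c\ \texttt{contributed to}\ u$, where $u$ is a fresh atom with rules

$$u\leftarrow f\qquad\qquad u\leftarrow p,c .$$

**Lemma 7.** Suppose that no cause of $f$ contains $c$, and let $c\in S$. Then $S\models(p\ \texttt{unless}_c\ f)$ iff there is $T$ with $c\in T\subseteq S$, $T\models p$ and $T\not\models f$.

*Proof.* We have $I(u)=I(f)+I(p)*c$. Let $T\subseteq S$ be a cause of $u$ that contains $c$. If $T\models f$, then $T\setminus\{c\}\models f$, contrary to minimality. So $T\not\models f$ and $T\models p$.

Conversely, a set $T$ as in the statement satisfies $u$, and so contains a cause of $u$. That cause does not satisfy $f$, so it contains $c$. □

*Proof of Theorem 4.* For membership, observe that $G\in I(a\ \texttt{contributed to}\ p)$ iff some $H\subseteq G$ has $H\in I(p)$ and $H-\{a\}\notin I(p)$. We show by induction that $G\in I(p)$ is in $\Sigma_j^P$ for atoms of rank $j$, where $\Sigma_0^P=\mathrm P$.

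By Lemma 2(c) and (1), this membership is decided by a Horn computation on the graphs $G$ and $G^l$. Its inputs are polynomially many statements $F\in I(L)$ about atoms of lower rank, all used positively. At rank 0 there are none. At rank $j\geq1$, each is in $\Sigma_j^P$ by the observation, so we can guess and certify a sufficient set of them.

For hardness, take $\exists X_1\neg\exists X_2\neg\dots\exists X_k\neg\theta$, with $\theta$ in negation normal form. Introduce a fact labelled by itself for each propositional literal and for each agent $a_1,\dots,a_k$. Unlabelled regular rules define atoms $f_{k+1}$ and $t_1,\dots,t_k$ such that:

- $S\models f_{k+1}$ iff $\theta$ holds when exactly the literals in $S$ count as true;
- $S\models t_j$ iff $S$ contains a literal of each variable in $X_1,\dots,X_j$, both literals of every other variable, and $a_{j+1},\dots,a_k$.

Add $f_j\leftarrow(t_j\ \texttt{unless}_{a_j}\ f_{j+1})$ for $1\le j\le k$. The depth is at most $k$, and no cause of $f_{j+1}$ contains any of $a_1,\dots,a_j$.

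For a partial assignment $\alpha$, let $S_\alpha$ contain all agents and all literals not falsified by $\alpha$. Let $\alpha$ assign $X_1,\dots,X_{j-1}$. Every extension $\beta$ to $X_j$ has $S_\beta\subseteq S_\alpha$ and $S_\beta\models t_j$. Conversely, every $T\subseteq S_\alpha$ with $T\models t_j$ contains some such $S_\beta$, apart from $a_1,\dots,a_j$. By Lemma 7, $S_\alpha\models f_j$ iff $S_\beta\not\models f_{j+1}$ for some such $\beta$. So $f_1$ is true iff the formula is. □

### A.4 Programs with variables

We use two classical results. First, PSPACE equals alternating polynomial time (Chandra et al. 1981). Second, on structures with the successor relation and the first and last elements of a linear order, Datalog with access to the input relations and their complements defines every polynomial-time computable relation (see Dantsin et al. 2001).

*Proof of Theorem 5.* The grounding of a fixed program has polynomial size, so Proposition 1 gives the upper bound.

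*A game.* Take a PSPACE property. By the first result, there are $k\geq 1$ and a polynomial-time condition $R$ such that, for every linear order on a database, the property holds iff the first player wins the following game. For each $k$-tuple $\bar x$ in lexicographic order, the first player decides whether $\bar x\in E$, and then the opponent decides whether $\bar x\in O$. The first player wins if $R$ holds of the ordered database with $E$ and $O$. On one-element databases, $R$ gives the answer directly.

*Facts and complements.* Include the following facts, each labelled by itself:

$$a,\ \ b,\ \ \mathit{first}(X),\ \ \mathit{last}(X),\ \ \mathit{next}(X,Y),\ \ \mathit{node}(X),\ \ e_0(\bar X),\ \ e_1(\bar X),\ \ o_0(\bar X),\ \ o_1(\bar X).$$

Include also the unlabelled facts $true$ and $eq(X,X)$. The auxiliary atom of each $\texttt{unless}$ literal takes the variables of that literal as arguments. For $eq$ and each database predicate $r$, add

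$$\overline r(\bar X)\leftarrow(true\ \texttt{unless}_a\ r(\bar X)).$$

For a labelled fact $l\ne a$, abbreviate $(p\ \texttt{unless}_a\ l)$ to $p\ominus l$. By Lemma 7, for every $S\ni a$,

$$S\models\overline r(\bar x)\ \text{ iff }\ r(\bar x)\text{ is false},\qquad S\models p\ominus l\ \text{ iff }\ S\setminus\{l\}\models p. \tag{3}$$

By Lemma 2(c), predicates defined by unlabelled Datalog rules are evaluated classically at each $S$.

*Recognising an order.* Add the rules

$$
\begin{array}{ll}
reach(X)\leftarrow \mathit{first}(X),node(X) & bad\leftarrow \mathit{first}(X),\mathit{first}(Y),\overline{eq}(X,Y)\\
reach(Y)\leftarrow reach(X),next(X,Y),node(Y)\quad & bad\leftarrow last(X),last(Y),\overline{eq}(X,Y)\\
chain\leftarrow reach(X),last(X) & bad\leftarrow next(X,Y),next(X,Z),\overline{eq}(Y,Z)\\
bad\leftarrow chain\ominus node(X) & bad\leftarrow last(X),next(X,Y).
\end{array}
$$

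Let $a\in T$, and suppose that $T\models chain$ and $T\not\models bad$. Then $T$ contains a walk from its unique first element to its unique last element. Successors are unique and the last element has none, so this walk has no repetitions. If it missed an element $x$, then $T\models chain\ominus node(x)$ by (3), which would give $bad$.

Hence $T$ contains all $node$ labels, and its $\mathit{first}$, $last$ and $next$ labels describe a linear order of the whole domain. Conversely, every such $T\ni a$ satisfies $chain$ and not $bad$.

*Playing the game.* Define the lexicographic relations $\mathit{first}_k$, $last_k$ and $next_k$ by Datalog rules. By the second classical result, Datalog rules also define an atom $acc$ that expresses $R$. They use $e_1,o_1$ for $E,O$, and $e_0,o_0,\overline r$ for the complements. Finally, add

$$
\begin{array}{l}
win(\bar X)\leftarrow reply(\bar X)\ominus e_i(\bar X)\qquad(i=0,1)\\
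reply(\bar X)\leftarrow rest(\bar X)\ominus o_0(\bar X),\ \ rest(\bar X)\ominus o_1(\bar X)\\
rest(\bar X)\leftarrow next_k(\bar X,\bar Y),\ win(\bar Y)\\
rest(\bar X)\leftarrow last_k(\bar X),\ acc\\
start\leftarrow a,\ chain,\ \mathit{first}_k(\bar X),\ win(\bar X)\\
goal\leftarrow(start\ \texttt{unless}_b\ bad).
\end{array}
$$

No cause of $bad$ contains $b$. By Lemma 7, $goal$ is true iff some $T\ni b$ satisfies $start$ and not $bad$. Such a $T$ contains $a$ and describes a linear order. We may assume that it contains all labels $e_i(\bar x)$ and $o_i(\bar x)$, since adding them preserves $start$ and does not affect $bad$.

Fix a set $T$ of this form. Represent each move by deleting the label of the alternative that was not chosen. At the end of a play, the remaining labels describe $E$, $O$ and their complements, so $acc$ holds iff $R$ does. By supportedness, (3) and backward induction, the set for a position just before round $\bar x$ satisfies $win(\bar x)$ iff the first player wins from that position. So $T\models start$ iff the property holds.

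*One agent.* Let $P$ be a positive program whose only agent is $a$. For $n=1,2$, let $I_n$ be its stable model over the domain $\{1,\dots,n\}$ with no database facts. Let $N_n$ be the least model of the ground rules that are regular and not labelled $a$.

The recursion in Proposition 1 shows that $I_n$ and $N_n$ agree on graphs without $a$, since the omitted rules never fire there. All causes in $N_n$ omit $a$. Therefore a cause $G$ of $I_n(p)$ contains $a$ iff $G\notin N_n(p)$. By Lemma 2(b), each contributory query on $p$ can be replaced with the monotonic query "$G\notin N_n(p)$".

Suppose that $p$ and $G$ mention only the element 1 and that $G\in N_2(p)$. Take a proof witnessing this, and replace 2 by 1 throughout. Its labels are unchanged, so $G\in N_1(p)$. Consequently, every proof that is legal for $n=1$ is legal for $n=2$. If $goal$ is true in $I_1$, it is also true in $I_2$. □

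*Proof of Theorem 6.* The upper bounds follow by grounding and Theorem 1. Normal programs already define every NP property under brave reasoning (Schlipf 1995), which settles case 1.

In cases 2 and 3, fix a polynomial reduction from the given property to the formulas of Lemma 6 or Lemma 5, respectively. One-element databases can be handled separately by stratified rules. For larger databases, the variables and clauses of the formula can be named by tuples of a fixed length.

An unlabelled normal program $N$ guesses a linear order. By the second classical result, it can then compute relations that describe the formula: its quantifiers, the order of its variables and clauses, and the occurrences of its literals.

In the local version of the corresponding reduction, replace the long body $c_1,\dots,c_m$ by a chain of binary unlabelled rules. All rules are then instances of finitely many schemas, with tuples as arguments of atoms and labels. Add these schemas to $N$, guarded by the relations that select their instances. Add $goal\leftarrow\mathit{not}\ w$ in case 2 and $goal\leftarrow p_0$ in case 3, guarded by the existence of two elements.

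The atoms of $N$ depend only on $N$, so the least model of any reduct can be computed on $N$ first. In a stable model these atoms have values 0 or 1 and form an ordinary stable model of $N$. Guards of value 1 do not affect causes, and guards of value 0 disable their rules. The stable models of the whole program are therefore those of the reduction, for the various orders. By Lemmas 5 and 6, one of them makes $goal$ true iff the property holds. □
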